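# Maximal error-free capacity of the Hopfield Neural Network with spatially correlated patterns of given entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially correlated patterns carry less information than uncorrelated ones, yet for patterns drawn from an Ising chain the capacity of the Hopfield network has been found to decrease. We ask whether all spatial correlations act in this way. We keep the Hebbian rule, draw $K=o(N)$ patterns independently from an arbitrary source with at least $H>0$ bits of entropy per spin, and require a typical pattern to be an exact fixed point. We prove that the best possible capacity is asymptotically $N/(2s^2\ln N)$, where $s=4\varepsilon(1-\varepsilon)$ and $\varepsilon$ has binary entropy $H$. No source exceeds this value, and stationary ergodic sources approach it. At the entropy of the Ising chain with inverse temperature $\beta$, the optimal gain over uncorrelated patterns is $\cosh^4\beta$. We also obtain the sharp constant for one step retrieval from a noisy cue. For Dense Associative Memories we give two constructions, along subsequences of $N$. They yield an analogous gain over the uncorrelated estimate for three-body interactions, and stability at every load for even orders $p\ge4$.

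## I. Introduction

The Hopfield Neural Network (HNN) [1] stores $K$ binary patterns in the pairwise couplings of $N$ neurons. For patterns made of independent unbiased spins, the replica method gives a capacity of about $0.14N$ when a small fraction of errors is accepted [2]. When a typical pattern must be reproduced without any error, the capacity is $N/(2\ln N)$ [3, 4].

Texts and images have dependent entries, and several works examine the effect of this dependence. Löwe [5] proved that order $N/\ln N$ patterns can still be stored when each is a Markov chain. Löwe and Vermet [6] obtained lower bounds for patterns generated by spin systems. De Marzo and Iannelli [7] studied configurations of the linear Ising chain through a signal to noise analysis and simulations, both for the HNN and for Dense Associative Memories (DAMs) [8]. They found that the critical load falls as correlations grow. They also pointed out the paradox in this finding, since each pattern then contains less information.

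Increases of capacity are known in other settings. Monasson [9] found one for spatially correlated patterns, but with optimized couplings in place of the Hebbian rule. Encoding the memories with Walsh–Hadamard or Gold sequences also helps [10, 11], but these sequences are chosen from a small code, rather than sampled independently from a source of positive entropy. The recent studies [12, 13] concern correlations between different patterns.

Here we turn the paradox of [7] into an extremal problem. *Among all sources with a given entropy per spin, how large can the capacity of the unmodified HNN be?* We solve it for error-free retrieval of a typical pattern and $K=o(N)$. The answer exceeds $N/(2\ln N)$ at every entropy below one bit, and the ratio diverges as the entropy vanishes. The gain cannot be seen in the variance of the noise, which correlations always increase. We do not address the regime in which errors are tolerated, so the conclusions of [7] are not in conflict with ours.

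The material is arranged as follows.

- Sec. II defines the model and gives a signal to noise criterion that discounts rare overlaps.
- Sec. III states the optimal capacity, derives the upper bound and describes the sources that approach it.
- Sec. IV contains the two results on DAMs.
- Sec. V discusses what remains open. The longer proofs are in the appendices.

## II. Signal to noise technique with rare overlaps

A *source* is a sequence of laws $P_N$ on $\{\pm1\}^N$. It has *entropy at least $H$* if, for every $\delta>0$,
$$P_N\big\{x:\ P_N(x)\le2^{-(H-\delta)N}\big\}\to1 .$$
Equivalently, for every $\delta>0$, sets of at most $2^{(H-\delta)N}$ patterns have vanishing probability. The first $N$ spins of a stationary ergodic process form a source. By the Shannon–McMillan theorem, its entropy is the usual entropy rate.

The patterns $\xi^1,\dots,\xi^K$ are independent with law $P_N$, and the local fields are
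$$h_i(\sigma)=\frac1N\sum_{\mu=1}^K\sum_{j\ne i}\xi_i^\mu\xi_j^\mu\sigma_j .$$
We write $x=\xi^1$. The cue $\sigma$ is obtained by flipping each spin of $x$ independently with probability $\rho\in[0,1/2)$. Retrieval is the event
$$\mathcal R=\{x_ih_i(\sigma)>0\ \text{ for all } i\}.$$
Thus $\mathbb P(\mathcal R)$ is the expected fraction of patterns recovered exactly by one parallel update. For $\rho=0$ it is the expected fraction of stable patterns.

Throughout,
$$\alpha=\frac KN,\qquad L=\ln N,\qquad r=1-2\rho,\qquad e=\sigma-rx,\qquad S(y,z)=\frac{y\cdot z}{\sqrt N}.$$
Given $x$, the entries of $e$ are independent, bounded and centered, with variance $1-r^2$. We write $\|\cdot\|_F$ for the Frobenius norm and $o_P(1)$ for a term vanishing in probability. Separating the first pattern gives
$$x_ih_i(\sigma)=\frac{x\cdot\sigma}{N}+x_iZ_i-\alpha x_i\sigma_i,\qquad Z=\frac1{\sqrt N}\sum_{\mu\ge2}S(\sigma,\xi^\mu)\,\xi^\mu. \tag{1}$$
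The signal is $r+o_P(1)$ and the noise is $Z$. For two independent patterns $X,Y$ and $C=\mathbb E\,YY^T$, Welch's bound [14] reads
$$\mathbb E\,S(X,Y)^2=\|C\|_F^2/N\ge1. \tag{2}$$
A criterion based on this second moment always favors uncorrelated spins. However, the second moment may be carried by overlaps so rare that a typical pattern does not feel them. The next lemma allows us to discard these.

**Lemma 1.** *Let $(Y^\mu,f_\mu,g_\mu)$, $\mu\le n$, be independent copies of $(Y,f,g)\in\{\pm1\}^N\times\mathbb R^2$. Suppose that, for a constant $u>0$,*
$$2nL\,\mathbb Ef^2\le u+o(1),\qquad n\,\mathbb E|g|\to0,\qquad n\max_i|\mathbb E(f+g)Y_i|\to0 .$$
*Then $\max_i|\sum_\mu(f_\mu+g_\mu)Y_i^\mu|\le\sqrt u+o_P(1)$.*

*Proof.* Since $n\,\mathbb E[|f|;|f|>L^{-3/4}]=O(L^{-1/4})$, we may move this part of $f$ into $g$ and assume $|f|\le L^{-3/4}$. The $g_\mu$ contribute at most $\sum|g_\mu|=o_P(1)$. The sum $Q=\sum f_\mu^2$ has variance at most $L^{-3/2}\,\mathbb EQ=o(L^{-2})$, so $2LQ\le u+o_P(1)$.

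Let $\zeta=\pm fY_i$. Then $n\,\mathbb E\zeta=o(1)$ uniformly in $i$. The elementary inequality $\exp(y-y^2/6)\le1+y+y^2/3$, valid for all real $y$ [15], gives
$$\mathbb E\exp(\lambda\zeta-\lambda^2f^2/6)\le\exp(\lambda\,\mathbb E\zeta+\lambda^2\,\mathbb Ef^2/3).$$
By Markov's inequality, with probability at least $1-2\exp(-\sqrt L)$, all $2N$ choices of site and sign satisfy
$$\sum_\mu\zeta_\mu\le o(1)+\lambda\Big(\frac Q6+\frac{\mathbb EQ}3\Big)+\frac{L+\sqrt L}{\lambda}.$$
Take $\lambda=2L/\sqrt u$. ∎

The errors in the cue add a fixed amount to the noise.

**Lemma 2.** *Fix $x$, and let $(Y,f,\chi)\in\{\pm1\}^N\times\mathbb R\times\{0,1\}$ be independent of $e$. Put $C_\chi=\mathbb E\,\chi YY^T$. If $\|C_\chi\|_F^2=O(NL)$ and $\mathbb E\chi f^2=O(L)$, then*
$$\mathbb E\big[\chi\,(rf+S(e,Y))^2\,\big|\,e\big]=r^2\,\mathbb E\chi f^2+(1-r^2)\,\mathbb E\chi+o_P(1).$$

*Proof.* The cross term is $2r\,e\cdot w/\sqrt N$ with $w=\mathbb E\chi fY$. It is $o_P(1)$ because $|w|^2\le\|C_\chi\|_F\,\mathbb E\chi f^2=o(N)$. The term $e^TC_\chi e/N$ has mean $(1-r^2)\mathbb E\chi$ and variance $O(\|C_\chi\|_F^2/N^2)$. ∎

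For uncorrelated spins, take $f=\sigma\cdot Y/N$ and $g=0$ in Lemma 1. Then $\mathbb P(\mathcal R)\to1$ for $K\le\gamma N/(2L)$ with $\gamma<r^2$, which is the capacity found in [3].

## III. Hopfield Neural Network with patterns of given entropy

Let $H_2$ be the binary entropy in bits. For $H=H_2(\varepsilon)$ define
$$s(H)=4\varepsilon(1-\varepsilon),\qquad \gamma_c(H,\rho)=\frac1{s(H)^2+r^{-2}-1}. \tag{3}$$

**Theorem 3.** *Fix $H\in(0,1]$, $\rho\in[0,1/2)$ and $\gamma>0$.*

*(a) For every source of entropy at least $H$, and every $K=o(N)$ with $K\ge\gamma N/(2\ln N)$,*
$$\limsup_{N\to\infty}\mathbb P(\mathcal R)\le\frac{\gamma_c(H,\rho)}{\gamma}.$$

*(b) If $\gamma<\gamma_c(H,\rho)$, there is a stationary ergodic source of entropy at least $H$ such that $\mathbb P(\mathcal R)\to1$ whenever $K\le\gamma N/(2\ln N)$. It has zero magnetization, and its two point function has finite range.*

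Eq. (3) therefore divides the plane $(H,\gamma)$ into two regions. Below the curve some source has almost all its patterns retrieved. Above it every source loses a positive fraction of them.

Some upper restriction on $K$ is needed in (a). If the source repeats each of $N/2$ independent bits twice and $K=N^2$, the couplings inside the pairs dominate. They then stabilize a typical string of the source whether or not it was stored.

### Upper bound

Part (a) rests on two statements, both proved in Appendix A. The first shows that entropy limits how much of the second moment in Eq. (2) can be moved to rare overlaps.

**Lemma 4.** *Let $X,X'$ be independent with the same law on $\{\pm1\}^N$, of Shannon entropy at least $HN$ bits. Put $S=S(X,X')$. For all $T>0$ and $0<t<H$,*
$$\mathbb E\big[S^2;\,|S|\le2T\big]\ge s(H-t)^2-\frac{80}{t}\sqrt{\mathbb P(|S|>T)} .$$

Related anti-concentration results for inner products are due to Chakrabarti and Regev [16], for entropy close to one bit per spin, and to Rao and Yehudayoff [17], for entropy above one half. We need every positive entropy and the exact constant.

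The second statement shows that ordinary overlaps do destroy retrieval, whatever the rest of the noise does.

**Proposition 5.** *Assume the hypotheses of Theorem 3(a) and fix $0<\delta<H/2$. There is a set $A$ of patterns, each of probability at most $2^{-(H-\delta)N}$, with $P_N(A)\ge\mathbb P(\mathcal R)-\delta-o(1)$ and the following properties. Uniformly in $x\in A$, for $Y$ with law $P_N$,*
$$\mathbb E\,S(x,Y)^2=O(L), \tag{4}$$
$$\mathbb E\big[S(x,Y)^2;\ Y\in A,\ |S(x,Y)|\le2L\big]+(r^{-2}-1)P_N(A)\le\frac1\gamma+o(1). \tag{5}$$

*Proof of Theorem 3(a).* Pass to a subsequence along which $\mathbb P(\mathcal R)\to P_*>0$, and take $\delta<\min(P_*,H)/2$. Then $P_N(A)$ is bounded away from zero. Hence the law conditioned on $A$ has Shannon entropy at least $(H-3\delta/2)N$ for large $N$.

For two samples from this conditional law, Eq. (4) gives $\mathbb P(|S|>L)=O(1/L)$. Average Eq. (5) over $x\in A$ and apply Lemma 4 with $T=L$ and $t=\delta/2$. This gives
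$$(P_*-\delta)\big[s(H-2\delta)^2+r^{-2}-1\big]\le1/\gamma .$$
Let $\delta\to0$. ∎

The same argument shows why the usual models gain nothing.

**Corollary 6.** *Consider a source of positive entropy with $\sup_N\mathbb ES(X,Y)^4<\infty$, and let $v=\limsup\mathbb ES(X,Y)^2$. If $\mathbb P(\mathcal R)\to1$ with $\gamma N/(2L)\le K=o(N)$, then*
$$\gamma\le\frac1{v+r^{-2}-1}\le r^2 .$$

*Proof.* Here $P_N(A)\ge1-\delta-o(1)$. By Cauchy–Schwarz, the restrictions $X,Y\in A$ and $|S|\le2L$ lower $\mathbb ES^2$ by $O(\sqrt\delta)+o(1)$. Average Eq. (5), let $\delta\to0$ and use Eq. (2). ∎

The moment condition holds whenever the spins are a zero mean function of a stationary, irreducible, aperiodic finite Markov chain. Indeed $X_jY_j$ is then a process of the same kind.

For the Ising chain $v=\cosh2\beta$. Its entropy is $H=H_2((1-\tanh\beta)/2)$, so $s(H)=\cosh^{-2}\beta$. At $\rho=0$ the capacities, in units of $N/(2\ln N)$, compare as follows.

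| Patterns | Capacity | Value at $\beta=1$ |
|---|---|---|
| Ising chain | at most $1/\cosh2\beta$ | at most $0.27$ |
| Uncorrelated spins | $1$ | $1$ |
| Supremum over sources with the entropy of the chain | $\cosh^4\beta$ | $5.67$ |

### Sources approaching the bound

We multiply a deterministic *carrier* $c$, with random initial data, by a sparse sequence $\eta$ that supplies the entropy:
$$\xi_j=c_j\eta_j ,\qquad c\text{ and }\eta\text{ independent}. \tag{6}$$

To generate $\eta$, choose $\varepsilon\in(0,1/2)$ and $\ell$ such that $\varepsilon\ell$ is an integer. Cut $\mathbb Z$ into blocks of length $\ell$ with a uniform offset. Independently in each block, put $-1$ on a uniformly chosen set of $\varepsilon\ell$ sites and $+1$ elsewhere.

To generate $c$, choose a small quadratic irrational $\omega>0$ and a large integer $M$ coprime to $\ell$. Let $\psi,\varphi\in\mathbb R/\mathbb Z$ and $d\in\{0,\dots,M-1\}$ be independent and uniform. Let $\operatorname{sq}$ be the square wave of period one, equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Writing $j+d=bM+u$ with $0\le u<M$, set
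$$c_j=\operatorname{sq}(\theta_b+\omega u),\qquad\theta_b=\psi+b\varphi+b^2\omega. \tag{7}$$

The phase difference between two carriers is linear in $b$. Their block overlaps therefore cancel unless its slope is nearly resonant. This is the mechanism of Janson's pairwise independent sequences that violate the central limit theorem [18]. Fixing the number of minus signs in each block makes the fluctuations of $\eta$ nearly orthogonal to all carriers. What remains is the overlap of two such fluctuations, whose variance per site is close to $[4\varepsilon(1-\varepsilon)]^2$. Appendix B makes this precise and proves Theorem 3(b).

## IV. Dense Associative Memories with patterns of given entropy

For $p$-body interactions without repeated indices, the local field is
$$h_i^{(p)}(\sigma)=\frac{(p-1)!}{N^{p-1}}\sum_{\mu=1}^K\xi_i^\mu\sum_{\substack{B\not\ni i\\|B|=p-1}}\ \prod_{j\in B}\xi_j^\mu\sigma_j .$$
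In this section $\rho=0$, and $\mathcal R$ is defined with $h^{(p)}$. The proofs are in Appendix C.

For $p=3$, the signal to noise estimate for uncorrelated spins is $N^2/(4\ln N)$. Correlations again improve on it, by a factor that diverges as $H\to0$.

**Proposition 7.** *Let $p=3$, $H\in(0,1]$, and let $N$ run through the powers of $4$. There is a source of entropy at least $H$ such that $\mathbb P(\mathcal R)\to1$ whenever*
$$K\le\gamma\,\frac{N^2}{4\ln N}\qquad\text{with a fixed}\qquad\gamma<\frac1{1-(1-s(H))^4}.$$

We do not claim that this constant is optimal. For even $p\ge4$, no entropy below one bit imposes any bound on the load.

**Proposition 8.** *Fix even integers $p\ge4$ and $\ell\ge2$, and let $N$ be a multiple of $\ell$. Let $P_N$ be uniform on the strings whose $N/\ell$ consecutive blocks of length $\ell$ each sum to zero. Then $\mathbb P(\mathcal R)\ge1-O(1/N)$, uniformly in $K$.*

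The entropy of this source is $\ell^{-1}\log_2\binom{\ell}{\ell/2}$, which tends to one as $\ell$ grows. At very large $K$ the same proof stabilizes strings of the source that were never stored. In this case stability alone is therefore not a useful measure of memory.

## V. Conclusions

For error-free retrieval, the expectation that less informative patterns can be stored in larger numbers is correct if the correlations are of the right kind. The optimal gain for stability is exactly $s(H)^{-2}$. By the concavity noted in Appendix A we have $s(H)\le H$, so even the total entropy $KHN$ of the stored patterns can exceed its uncorrelated value. Corollary 6 shows what a gain requires: the distribution of the overlaps must have a heavy tail. The Ising chain has no such tail.

Three questions remain open. Our criterion allows a vanishing fraction of patterns to be lost, and we do not know whether any gain survives when all of them must be stable. We have not treated the regime $K=\alpha N$ with a small fraction of errors. Finally, the optimal constant for odd $p$ is unknown.

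## Appendix A: Detailed computations for the upper bound

### Proof of Lemma 4

We condition on a weak Gaussian observation of $X$, as in [19, 20]. We also use the fact that the resulting estimation error has Gaussian moment bounds [21].

Let $U=\sqrt t\,X+G$, with $G$ an independent standard Gaussian vector. Put $W=X-\mathbb E[X|U]$, and define $U',W'$ independently from $X'$ in the same way. The mutual information between $X$ and $U$ is at most $\frac N2\log_2(1+t)\le tN$. Hence the conditional entropies of the spins $X_i$ given $U$ sum to at least $(H-t)N$.

A spin with mean $a$ has entropy
$$1-\frac1{\ln2}\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)} .$$
This is an increasing concave function of the variance $1-a^2$, and its inverse is $s$. Jensen's inequality gives $\mathbb E|W|^2\ge s(H-t)N$.

Let $D=\mathbb E\,WW^T=\mathbb E\,WX^T$ and $R=S(W,W')$. Then
$$\mathbb ERS=\mathbb ER^2=\frac{\operatorname{tr}D^2}N\ge\Big(\frac{\operatorname{tr}D}N\Big)^2\ge s(H-t)^2 .$$
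Let $\Phi$ be the odd function equal to $y$ on $[0,T]$, to $2T-y$ on $[T,2T]$, and to zero beyond $2T$. The function $\Psi(y)=y-\Phi(y)$ is $2$-Lipschitz and vanishes on $[-T,T]$. We have
$$\mathbb E[S^2;|S|\le2T]\ge\mathbb E\Phi(S)^2\ge2\,\mathbb ER\Phi(S)-\mathbb ER^2=\mathbb ER^2-2\,\mathbb ER\Psi(S). \tag{A1}$$

To bound the last term, let $\tilde X$ be a conditionally independent copy of $X$ given $U$, and let $\tilde S=S(\tilde X,X')$. Given $U,\tilde X,X',U'$ the vector $W$ is centered, so $\mathbb ER\Psi(\tilde S)=0$.

The vector $\tilde G=U-\sqrt t\,\tilde X$ is standard Gaussian, and $X-\tilde X=(\tilde G-G)/\sqrt t$. For each fixed vector $y$ it follows that
$$\|(X-\tilde X)\cdot y\|_4\le2\cdot3^{1/4}|y|/\sqrt t .$$
The same bound holds for $W\cdot y$, because $W=\mathbb E[X-\tilde X\,|\,X,U]$. Now $|X'|=\sqrt N$ and $|W'|\le2\sqrt N$, and $\tilde S$ has the law of $S$. Hölder's inequality yields
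$$|\mathbb ER\Psi(S)|\le2\,\|R\|_4\,\|S-\tilde S\|_4\sqrt{2\,\mathbb P(|S|>T)}\le\frac{40}t\sqrt{\mathbb P(|S|>T)} .$$
Insert this into Eq. (A1). ∎

### Proof of Proposition 5

**Step 1: the other patterns cannot align with $x$.** Choose $\delta'\in(0,1/2)$ with $H_2(\delta')+\delta'<H/4$. Let $\mathcal B$ be the event that some $z$ in the span of $\xi^2,\dots,\xi^K$ has $x_iz_i>0$ at more than $(1-\delta')N$ sites.

A subspace of dimension less than $K$ meets at most $2\sum_{k<K}\binom Nk=2^{o(N)}$ open orthants [22]. For fixed $\xi^2,\dots,\xi^K$, we count the strings $x$ that realize $\mathcal B$. We choose the exceptional sites, the spins on them, and an orthant on the remaining sites. This gives at most $2^{(H/4+o(1))N}$ strings. Since $x$ is independent of the other patterns,
$$\mathbb P\big(\mathcal B,\ P_N(x)\le2^{-HN/2}\big)\le2^{-(H/4-o(1))N}.$$
Define
$$A=\big\{x:\ P_N(x)\le2^{-(H-\delta)N},\quad\mathbb P(\mathcal R|x)\ge\delta,\quad\mathbb P(\mathcal B|x)\le1/N\big\}.$$
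The entropy assumption and Markov's inequality give $P_N(A)\ge\mathbb P(\mathcal R)-\delta-o(1)$. From now on we condition on $x\in A$. Outside $\mathcal B$, at least $\delta'N$ sites have $x_iZ_i\le0$.

**Step 2: proof of Eq. (4).** Put $n=K-1$ and $V(y)=n\,\mathbb E(y\cdot Y)^2/N^2$. Given $\sigma$, each $Z_i$ is a sum of $n$ i.i.d. variables bounded by one. Their second moments add up to $V=V(\sigma)\le n$. We claim that
$$\mathbb P(|Z_i|\le2\mid\sigma)\le c_0/\sqrt V$$
with an absolute constant $c_0$. If $\operatorname{Var}Z_i\ge V/2$, this follows from the Berry–Esseen theorem. Otherwise $(\mathbb EZ_i)^2\ge nV/2\ge V^2/2$, and Chebyshev's inequality bounds the probability by $8/V$ for $V\ge8$.

By Eq. (1), retrieval implies $x_iZ_i\ge-2$ at every site. So on $\mathcal R\setminus\mathcal B$ at least $\delta'N$ sites have $|Z_i|\le2$. Therefore
$$\mathbb P(\mathcal R\setminus\mathcal B\mid x,\sigma)\le\frac{c_0}{\delta'\sqrt{V(\sigma)}} .$$
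The function $\sqrt V$ is a seminorm and $\mathbb EV(e)\le\alpha$. Thus $\sqrt{V(\sigma)}\ge r\sqrt{V(x)}-1$ with probability at least $1-\alpha$. Since $\mathbb P(\mathcal R\setminus\mathcal B\mid x)\ge\delta-1/N$ and $\alpha\to0$, we get $V(x)=O(1)$. This proves Eq. (4), because $N/n=O(L)$.

For $C_A=\mathbb E[YY^T;Y\in A]$, it follows that
$$\|C_A\|_F^2=N\,\mathbb E[S(X,Y)^2;X,Y\in A]=O(NL). \tag{A2}$$
We will use that $0\preceq C'\preceq C''$ implies $\|C'\|_F\le\|C''\|_F$.

**Step 3: isolating part of the noise.** Suppose that Eq. (5) fails. Then, along a subsequence, its left side is at least $(1+\nu)^4/\gamma$ for some $x=x_N\in A$ and a fixed $\nu>0$. We will show that $\mathbb P(\mathcal R|x)\to0$, contradicting $x\in A$.

Call $Y$ *light* if $Y\in A$ and $|S(\sigma,Y)|\le3L$. Apply Lemma 2 with $f=S(x,Y)$ and with $\chi$ the indicator of the event in Eq. (5). Its hypotheses follow from Eqs. (4) and (A2), and $\mathbb E\chi=P_N(A)-o(1)$.

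If $\chi=1$ and $Y$ is not light, then $|S(e,Y)|>L$. By Hoeffding's inequality this has probability at most $2\exp(-L^2/2)$, while always $S(\sigma,Y)^2\le N$. So with probability tending to one, $\sigma$ satisfies $x\cdot\sigma/N=r+o(1)$ and
$$v:=\mathbb E[S(\sigma,Y)^2;\ Y\text{ light}]\ge r^2(1+\nu)^3/\gamma .$$
Fix such a $\sigma$, let $q=\mathbb P(Y\text{ light})$, and put
$$k=\Big\lfloor\frac{r^2(1+\nu)^2qN}{2vL}\Big\rfloor .$$
Since $v\le9L^2q$, the number $k$ is at least of order $N/L^3$. Also $k\le qK/(1+\nu)$. Hence, with probability tending to one, at least $k$ of the patterns $\xi^2,\dots,\xi^K$ are light.

Condition on the indices of the first $k$ light patterns and on all the other patterns. The selected patterns $Y^1,\dots,Y^k$ are then i.i.d., with the law of $Y$ conditioned to be light. Set
$$w=\mathbb E[S(\sigma,Y)Y\mid Y\text{ light}],\qquad F=\frac1{\sqrt N}\sum_{l=1}^k\big(S(\sigma,Y^l)Y^l-w\big).$$
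The conditioning fixes $Z-F$. The covariance of $F$ is $\Sigma=\Gamma-\frac kNww^T$, where
$$\Gamma=\frac k{qN}\,\mathbb E[S(\sigma,Y)^2YY^T;\ Y\text{ light}]\preceq9L^2C_A .$$
All diagonal entries of $\Gamma$ equal
$$\tau^2=\frac{kv}{qN}=(1+o(1))\frac{r^2(1+\nu)^2}{2L}. \tag{A3}$$
By Eq. (A2), both $\|\Sigma\|_F$ and $\frac kN|w|^2$ are $O(\sqrt{NL^5})$. Thus all but $o(N)$ sites have $\Sigma_{ii}\ge(1-1/L)\tau^2$. Moreover, only $O(NL^9)$ pairs of sites have $|\Sigma_{ij}|>\tau^2/L$.

**Step 4: finding a wrong spin.** The set $I=\{i:x_i(Z-F)_i\le r\nu/4\}$ is fixed by the conditioning. It contains every site with $x_iZ_i\le0$ and $|F_i|\le r\nu/4$. By Chebyshev's inequality, the expected number of sites with $|F_i|>r\nu/4$ is $O(N/L)$. Step 1 then gives $|I|\ge\delta'N/2$ with probability tending to one.

In that case, Turán's theorem provides $I'\subset I$, of size at least of order $N/L^9$, such that
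$$\Sigma_{ii}\ge(1-1/L)\tau^2,\qquad|\Sigma_{ij}|\le\tau^2/L\qquad(i\ne j\in I').$$

We use the following case of the high dimensional central limit theorem [23, Proposition 2.1]. Take $k$ i.i.d. centered vectors in $\mathbb R^m$, $m\ge3$, whose entries are bounded by $B\ge1$ and have variances in $[1/2,1]$. Then their sum divided by $\sqrt k$, and the Gaussian vector with the same covariance, assign to each hyperrectangle probabilities that differ by $O\big((B^2\ln^7(mk)/k)^{1/6}\big)$.

For the vector $(-x_iF_i/\tau)_{i\in I'}$ the entries of the summands are bounded by $6L\sqrt{q/v}=O(L)$, so the error vanishes. The limiting Gaussian vector has $N^{1-o(1)}$ entries, with variances $1-o(1)$ and correlations at most $2/L$. By Slepian's comparison with an equicorrelated vector, its maximum is at least $(1-o_P(1))\sqrt{2L}$.

By Eq. (A3), some $i\in I'$ therefore has $x_iF_i\le-r(1+\nu)+o_P(1)$. At this site Eq. (1) gives
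$$x_ih_i(\sigma)\le r+\frac{r\nu}4-r(1+\nu)+o_P(1),$$
which is negative with probability tending to one. This is the required contradiction. ∎

## Appendix B: Detailed computations for the ergodic sources

We prove Theorem 3(b). For $H=1$ uncorrelated spins suffice, by Sec. II. For $H<1$ we use the source of Eq. (6). Put $a=1-2\varepsilon$ and $s_0=1-a^2$, and let $\|y\|$ be the distance from $y$ to the nearest integer.

**Ergodicity and entropy.** Shifting $b$ in Eq. (7) acts by the skew shift
$$(\psi,\varphi)\mapsto(\psi+\varphi+\omega,\ \varphi+2\omega),$$
all of whose powers are ergodic [24]. Read in aligned blocks of length $M\ell$, the pair $(c,\eta)$ is a factor of the product of such a power with a Bernoulli shift, and this product is ergodic. Since $M$ and $\ell$ are coprime, the two offsets amount to one uniform offset modulo $M\ell$. Thus $(c,\eta)$ is stationary and ergodic, and so is $\xi$.

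Conditioning on $c$ shows that the entropy rate of $\xi$ is at least $\ell^{-1}\log_2\binom\ell{\varepsilon\ell}$. This tends to $H_2(\varepsilon)$ as $\ell\to\infty$.

**Two point functions.** The phases $\theta_b$ are uniform and pairwise independent. In particular $\mathbb E\xi_j=0$. The autocorrelation of the square wave is
$$\Lambda(y)=1-4\|y\|=\sum_{m\ge1\text{ odd}}t_m\cos2\pi my,\qquad t_m=\frac8{\pi^2m^2},\qquad\sum_m t_m=1 .$$
It follows that
$$R(j):=\mathbb Ec_0c_j=(1-|j|/M)_+\,\Lambda(\omega j).$$
We also have $\mathbb E\eta_0=a$ and $\mathbb E\eta_0\eta_j=a^2+\kappa(j)$, where
$$\kappa(0)=s_0,\qquad\kappa(j)=-\frac{s_0}{\ell-1}\Big(1-\frac{|j|}\ell\Big)_+\quad(j\ne0).$$
Hence
$$\sum_j\kappa(j)=0,\qquad\sum_j\kappa(j)^2\le\frac{\ell}{\ell-1}s_0^2. \tag{B1}$$
The correlation matrix $C$ of $\xi$ has $C_{ij}=0$ for $|i-j|\ge M$.

**Decomposition of the overlap.** Let $x=c\eta$, and let $Y=c'\eta'$ be an independent pattern. We condition on all the variables generating $x$ and write $\mathbb E'$ for the expectation over those generating $Y$. Then
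$$x\cdot Y=a^2\,c\cdot c'+G,\qquad G=\sum_{j=1}^Nc_jc_j'(\eta_j\eta_j'-a^2).$$
For the second term,
$$\mathbb E'G^2=\sum_{i,j}c_ic_jR(i-j)\big[\eta_i\eta_j(a^2+\kappa(i-j))-a^3(\eta_i+\eta_j)+a^4\big].$$
Only pairs with $|i-j|<M$ contribute. By the ergodic theorem, almost surely,
$$\frac{\mathbb E'G^2}N\to v_1=\sum_{|j|<\ell}R(j)^2\big[2a^2\kappa(j)+\kappa(j)^2\big]. \tag{B2}$$
As $\omega\to0$ and $M\to\infty$, each $R(j)$ tends to one. By Eq. (B1), $v_1$ then tends to a limit no larger than $s_0^2\ell/(\ell-1)$.

**The overlap of two carriers.** Condition also on the offset $d'$. The blocks of $c$ cut each block of $c'$ into two intervals. Their lengths $M_1,M_2$ do not depend on the block, and one of them may be zero.

A product of two shifted square waves has variation at most $8$ over a period. For a quadratic irrational $\omega$, Koksma's inequality and the discrepancy bound in [25, Ch. 2] give the following estimate. The sum of such a product over $M'\le M$ consecutive multiples of $\omega$ differs from $M'$ times its integral by at most $c_\omega\ln M$, with $c_\omega$ depending only on $\omega$. Consequently
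$$c\cdot c'=\sum_{l=1,2}M_l\sum_b\Lambda(\psi_l+b\varphi_l)+\sum_bE_b+O(M). \tag{B3}$$
Here $b$ runs over the complete blocks of $c'$ in $[1,N]$, and $|E_b|\le2c_\omega\ln M$. The arguments of $\Lambda$ are linear in $b$ because the terms $b^2\omega$ cancel. Each slope $\varphi_l$ equals $\varphi'$ plus a constant, so it is uniform.

The error $E_b$ is a function of $\theta_b'$ alone. It is centered, since both $\operatorname{sq}$ and $\Lambda$ have mean zero. Pairwise independence gives
$$\mathbb E'\Big(\sum_bE_b\Big)^2\le4c_\omega^2\,\frac{\ln^2M}M\,N. \tag{B4}$$

For the main terms of Eq. (B3), write $\sum_b\Lambda(\psi_l+b\varphi_l)=\sum_mt_mD_m$, where
$$D_m=\sum_b\cos2\pi m(\psi_l+b\varphi_l),\qquad|D_m|\le\min\Big(N,\frac1{2\|m\varphi_l\|}\Big).$$
The variable $\|m\varphi_l\|$ is uniform on $[0,1/2]$. Integrating, we find
$$\mathbb E'\Big[|D_m|;\ \|m\varphi_l\|\le\frac LN\Big]\le1+\ln2L,\qquad\mathbb E'\Big[D_m^2;\ \|m\varphi_l\|>\frac LN\Big]\le\frac N{2L}. \tag{B5}$$
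Since $\sum t_m=1$, the same two bounds hold for the corresponding parts of $\sum t_mD_m$.

**Conclusion.** Collect in $g_0$ the contributions with $\|m\varphi_l\|\le L/N$, and everything else in $f_0$. By Eqs. (B2)–(B5) and Minkowski's inequality, almost surely in $x$,
$$x\cdot Y=f_0+g_0,\qquad\mathbb E'f_0^2\le(v+o(1))N,\qquad\mathbb E'|g_0|=O(\ln L),$$
where $\sqrt v=\sqrt{v_1}+2c_\omega M^{-1/2}\ln M$.

We now choose the parameters in order. First take a rational $\varepsilon$ with $H_2(\varepsilon)$ slightly above $H$. Then take $\ell$ large, then $\omega$ small, and finally $M$ large. The entropy is at least $H$, and $v$ exceeds $s(H)^2$ by at most an arbitrarily small amount. Since $\gamma<\gamma_c$, we can arrange that
$$u:=\gamma(r^2v+1-r^2)<r^2 .$$

Write $\sigma\cdot Y/N=f+g$ with $f=(rf_0+e\cdot Y)/N$ and $g=rg_0/N$. Lemma 2 with $\chi=1$ gives $2KL\,\mathbb E'f^2\le u+o_P(1)$. Furthermore,
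$$K\,\mathbb E'|g|=O\Big(\frac{\ln L}L\Big),\qquad K\,|\mathbb E'(f+g)Y_i|=\alpha|(C\sigma)_i|\le2M\alpha\to0 .$$
Lemma 1, applied conditionally on the first pattern and the cue, gives $\max_i|Z_i|\le\sqrt u+o_P(1)$. Since $\sqrt u<r$, Eq. (1) shows that $\mathbb P(\mathcal R)\to1$. ∎

## Appendix C: Detailed computations for higher order interactions

### Proof of Proposition 7

For $N=4^k\ge16$, the Kerdock code is a set of $N^2$ sign vectors, closed under negation, with dual distance six [26, Chs. 5 and 15]. In particular, any four coordinates of a uniform codeword are independent and unbiased.

Let $\xi=c\eta$, where $c$ is a uniform codeword and the $\eta_j$ are i.i.d. signs with mean $a=\sqrt{1-s(H)}$. Fix a set of at most $2^{(H-\delta)N}$ strings. Given $c$, the probability that $\xi$ lies in this set vanishes uniformly, because $\eta$ has entropy $H$. So the source has entropy at least $H$.

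Put $S_\mu=S(x,\xi^\mu)$ and $m_\mu=(S_\mu^2-1+2/N)/N$. Expanding the sum over pairs gives
$$h_i^{(3)}(x)=\frac{(N-1)(N-2)}{N^2}\,x_i+\sum_{\mu\ge2}m_\mu\xi_i^\mu-\frac{2x_i}{N^{3/2}}\sum_{\mu\ge2}S_\mu .$$
Condition on $c$ and $\eta$ for the first pattern. Independence of any four spins gives $\mathbb ES_\mu=0$, $\mathbb ES_\mu^2=1$ and $\mathbb ES_\mu^4=3-2/N$. Hence the last term is $o_P(1)$ uniformly in $i$, and $N^2\,\mathbb Em_\mu^2\to2$. By sign symmetry, $\mathbb Em_\mu\xi_i^\mu=0$.

Let $g_\mu$ equal $m_\mu$ when the codeword of $\xi^\mu$ is $\pm c$, and zero otherwise. Let $f_\mu=m_\mu-g_\mu$. The exceptional event has probability $2/N^2$ and $|m_\mu|\le1$, so $K\,\mathbb E|g_\mu|\to0$. On that event $m_\mu\to a^4$ by the law of large numbers, for almost every $\eta$. Therefore
$$N^2\,\mathbb Ef_\mu^2\to2(1-a^8).$$
Lemma 1 applies with $u=\gamma(1-a^8)<1$. ∎

### Proof of Proposition 8

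Fix $x$ in the support and put $n=K-1$, which we may assume positive. Up to a positive factor, $x_ih_i^{(p)}(x)$ equals $\binom{N-1}{p-1}$ plus a sum of $n$ independent copies of
$$\zeta_i=\sum_{B\ni i,\ |B|=p}x_BY_B,\qquad\text{where }x_B=\prod_{j\in B}x_j .$$

Consider the permutations that map blocks to blocks and carry $x$ to $\pm x$ on each block. They act transitively on the sites and preserve the law of $(x_jY_j)_j$. Thus $\mathbb E\zeta_i$ does not depend on $i$. Permutations inside the blocks act transitively on the support, so it does not depend on $x$ either. Averaging over $i$ and $x$,
$$\mathbb E\zeta_i=\frac pN\sum_{|B|=p}(\mathbb EY_B)^2\ge\frac pN\binom{N/\ell}{p/2}(\ell-1)^{-p}.$$
For the inequality we kept sets made of one pair in each of $p/2$ blocks. Each such pair has correlation $-1/(\ell-1)$. The total mean is therefore at least of order
$$N^{p-1}+nN^{p/2-1}\ge2\sqrt n\,N^{3p/4-1}.$$

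Newton's identities give $|\zeta_i|\le c_p(|x\cdot Y|+\sqrt N)^{p-1}$. The overlap $x\cdot Y$ is a sum of independent, bounded, centered block terms, so $\mathbb E\zeta_i^4=O(N^{2p-2})$. The sum of $n$ copies then has fourth central moment $O(n^2N^{2p-2})$. By Markov's inequality, site $i$ fails with probability $O(N^{2-p})=O(N^{-2})$. A union bound over the sites completes the proof. ∎
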